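# An Absolute Neighbour Difference Test Attaining the Detection Boundary for Heteroscedasticity in Location–Scale Regression with a Continuous Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a change of scale can be detected in the model $Y=f(X)+g(X)\Theta$, where the noise $\Theta$ is independent of $X$ and has an unknown law, by a test that keeps its asymptotic level for each continuous $f$. Let $X$ be uniform on a cube of any fixed dimension, let $g$ be Hölder continuous, and let the noise have a finite moment of a fixed positive order. We prove that relative changes in $g$ of size $\epsilon_n$ can be detected under every such noise law if and only if $\liminf \epsilon_n\log n/\log\log n>0$. Normal noise is a least favourable case, and knowing the noise law does not improve this worst-case rate. The boundary is attained by a test that uses absolute differences of neighbouring responses and fits no regression. The guarantees are pointwise in $f$ and in the noise law. We also show that the neighbour correlation test of Zhang (2021) does not keep its level over continuous means.

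## 1 Introduction

To detect heteroscedasticity, one must tell variation of the noise from variation of the mean. Differences of neighbouring responses remove most of the mean, and Zhang [17] used their absolute values to define the coefficient $nCor_{|\Delta|}$. Theorems 1 and 2 of that paper state that the coefficient vanishes under homoscedasticity, has a positive limit otherwise, and can be compared with a normal threshold. The mean is only assumed to be continuous, or to have jumps. No detection rate is given.

Tests with known rates need quantitative smoothness. This applies to the difference-based tests of Dette and Munk [5] and Dette [4], and to the residual-based test of Chown and Müller [2]. Kotekal and Kundu [11] found the minimax separation rate for Hölder means on a regular one-dimensional grid, and proved that adaptation to the exponent of the mean is impossible. Feng and Song [7] reach the root-$n$ rate under random design, with a mean whose order of smoothness exceeds the dimension. Sharp results on variance estimation also assume Hölder means [14, 13, 1].

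The closest quantitative result without smoothness is due to Kotekal [10]. If the noise is known to be normal and the means are bounded, a constant variance can be estimated at the rate $\log\log n/\log n$, and no faster. That argument relies on the vanishing of the higher normal cumulants. It does not cover unknown noise, which may be discrete, heavy tailed, or arbitrarily close to normal.

This paper finds the detection boundary for independent noise of unknown law and a continuous mean. Theorem 1 replaces the positivity of the population coefficient in [17] by a quantitative bound, whose exponent is the same for every nondegenerate noise law. Theorem 2 gives a test that is valid for every uniformly continuous mean. For Hölder $g$, a design density bounded below on a cube, and noise with a moment of positive order, it detects relative changes of order $\log\log n/\log n$. Theorem 3 shows that this is exactly the boundary in the worst case over noise laws. As in the theory of discernibility [3], the null distribution is held fixed while $n$ grows.

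Several ingredients come from earlier work. Lemma 1 is a finite-rectangle version of the stability theorems of Michelen and Sahasrabudhe [12] and Eremenko and Fryntov [6], and its reflection argument is theirs. Cross-multiplying by unknown factors is a device of blind channel identification [16]. Complex zeros of characteristic functions are used for deconvolution in [8]. The lower bound uses moment matching, as in [14, 15, 10].

Section 2 treats the population and Section 3 the sample. Section 4 gives the limits of detection, and Section 5 concludes. The proofs are in Appendices A to D.

## 2 The proposed method

### 2.1 Heteroscedasticity and rough means

We observe $n$ independent copies of $(X,Y)\in\mathbb R^M\times\mathbb R$, where

$$Y=f(X)+g(X)\Theta. \tag{1}$$

The functions $f$ and $g\ge0$ are Borel. The noise $\Theta$ is nondegenerate and independent of $X$. The hypothesis $H_0$ is that $g(X)=\sigma$ almost surely for some $\sigma>0$. The alternative $H_1$ is that $g(X)$ is not almost surely constant. The regularity condition on the mean is:

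**(R)** Either $f$ is uniformly continuous on the support of $X$, or $M=1$ and $X$ lies in a compact interval on which $f$ has finite one-sided limits everywhere.

Let $W=\Theta-\Theta'$, where $\Theta'$ is an independent copy of $\Theta$, and put $\phi_b(t)=\mathbb E\cos(tbW)$. Under $H_0$, a neighbour difference is $\sigma W$ plus an increment of $f$. The increments tend to zero, but may do so arbitrarily slowly. Their bias can therefore exceed any threshold fixed in advance that tends to zero. We shall use the fact that they are eventually *bounded* by any given constant.

### 2.2 The population discrepancy

Characteristic functions below belong to symmetric laws. We use the norm

$$\|u\|^2=\int_{\mathbb R}|u(t)|^2\frac{dt}{\pi(1+t^2)},$$

which gives the maximum mean discrepancy [9] for the kernel $e^{-|x-y|}$. Two functionals measure spread and departure from normality:

$$S(\phi)=\|1-\phi\|,\qquad G(\phi)=\|\phi-\phi(\cdot/\sqrt2)^2\|.$$

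The first lemma locates a complex zero for any bounded law that is far from normal.

**Lemma 1.** *Let $V$ be symmetric, with $|V|\le L$ and variance $s^2>0$, and let $\phi(z)=\mathbb E\cos(zV)$. Suppose that $H\ge r>0$,*

$$240\,LH\,e^{-\pi H/(2r)}\le s^2r^2,\qquad G(\phi)^2>11/r.$$

*Then $\phi$ has a zero with $|\operatorname{Re}z|<4r$ and $|\operatorname{Im}z|<H+4r$.*

Fix a tuning constant $\lambda\in(0,1]$. Let $\mathcal K_\delta$ be the set of characteristic functions of symmetric laws on $[-\delta,\delta]$, and let

$$\mathcal N=\{e^{-s^2t^2/2}\psi(t):\ s\ge0,\ \psi\in\mathcal K_{\lambda s}\}.$$

**Definition 1.** *The discrepancy at tolerance $\delta$, and the tolerance of $\phi$, are*

$$D_\delta(\phi,\phi')=\inf_{\psi,\psi'\in\mathcal K_\delta}\|\phi\psi'-\phi'\psi\|,\qquad
\tau(\phi)=\begin{cases}\lambda S(\phi)^2/8,&\phi\in\mathcal N,\\ \lambda G(\phi)^2/100,&\phi\notin\mathcal N.\end{cases}$$

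**Theorem 1.** *Let $\Theta$ have any nondegenerate law.*

*(i) $0\le D_\delta\le2$, and $\tau(\phi_b)>0$ for all $b>0$.*

*(ii) $D_\delta(\phi_\sigma\psi,\phi_\sigma\psi')=0$ for all $\psi,\psi'\in\mathcal K_\delta$.*

*(iii) For each compact $I\subset(0,\infty)$ there is $k_0$, depending on $I$, $\lambda$ and the noise law, such that*

$$D_{2\tau(\phi_b)}(\phi_a,\phi_b)\ge k^{-50\lambda k} \tag{2}$$

*for all real $k\ge k_0$, all $b\in I$ and all $0\le a\le(1-1/k)b$.*

The proofs are in Appendices A and B.

**Remark 1.** By (ii), increments of the mean that are bounded by $\delta$ cause no bias at all. By (iii), a tolerance that does not shrink with $n$ still leaves every change of scale visible, even when $a/b\to1$. The exponent in (2) does not involve the noise law.

## 3 The test for a sample

### 3.1 Data pairing

Partition $\mathbb R^M$ into half-open dyadic cubes, called cells, of side

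$$h_n=2^{-\lfloor \log_2 n/(4M+4)\rfloor}.$$

Order the observations in each cell. For $M=1$, use increasing order of $X$, breaking ties by index. For $M>1$, use any rule that depends only on the covariates, such as the nearest neighbour path of [17]. Pair the first observation with the second, the third with the fourth, and so on.

Retain a cell $A$ if its number of pairs $m_A$ is at least $\sqrt n$. For such a cell put

$$\hat\phi_A(t)=\frac1{m_A}\sum_{\text{pairs }(i,j)\text{ in }A}\cos(t|Y_i-Y_j|),\qquad \bar\phi_A=\mathbb E[\hat\phi_A\mid X_1,\dots,X_n].$$

### 3.2 The test and its detection rate

**Lemma 2.** *With probability at least $1-n^{-2}$, every retained cell satisfies $\|\hat\phi_A-\bar\phi_A\|\le n^{-1/4}(1+\sqrt{5\log n})$.*

Put $\eta_n=n^{-1/4}(2+\sqrt{5\log n})$, and choose any nonnegative sequence $\delta_n^0\to0$.

**Definition 2.** *Let $\hat\tau_A=\lambda S(\hat\phi_A)^2/8$ if $\hat\phi_A$ is within distance $\eta_n$ of $\mathcal N$. Otherwise let $\hat\tau_A=\lambda G(\hat\phi_A)^2/100$. With $A$ and $B$ ranging over retained cells, put*

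$$\hat\delta=\max\{\delta_n^0,\min_A\hat\tau_A\},\qquad T_n=\max_{A,B}D_{\hat\delta}(\hat\phi_A,\hat\phi_B).$$

*Reject $H_0$ if $T_n>2\eta_n$. Accept if no cell is retained.*

Fix $\beta\in(0,1]$, $L_0>0$ and a compact $I\subset(0,\infty)$. Let $\mathcal A(\epsilon)$ be the set of $g:[0,1]^M\to[0,\infty)$ such that

$$|g(x)-g(x')|\le L_0|x-x'|^\beta,\qquad \max g\in I,\qquad \min g\le(1-\epsilon)\max g.$$

**Theorem 2.** *Consider model (1).*

*(i) Under $H_0$ and (R), the rejection probability is at most $n^{-2}$ for all large $n$. Under $H_0$, this bound holds at every $n$ for which $f$ varies by at most $\delta_n^0$ on each cell.*

*(ii) Under $H_1$, almost surely the test rejects for all large $n$.*

*(iii) Assume (R). Let $X$ have a density on $[0,1]^M$ that is bounded away from zero, and let $\mathbb E|\Theta|^p<\infty$ for some $p>0$. Put*

$$\epsilon_n^*=K\lambda\,\frac{\log\log n}{\log n},\qquad K=\frac{400(M+1)}{\beta\min(p,1/4)}.$$

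*Then $\inf_{g\in\mathcal A(\epsilon_n^*)}\mathbb P(\text{reject})\to1$.*

The proofs are in Appendix C.

**Remark 2.** Parts (i) and (ii) need no moments and allow any law of $X$. The test does not use $\beta$, $L_0$, $I$ or $p$. The constant in (iii) depends on the noise only through $p$, and can be made arbitrarily small by the choice of $\lambda$. The sample size from which the guarantees take effect does depend on $f$, $\lambda$ and the noise law.

## 4 Limits of detection

In this section $X$ is uniform on $[0,1]^M$, and $x_1$ is the first coordinate of $x$. Tests may be randomized.

### 4.1 The detection boundary

Fix $\alpha\in(0,1)$ and $p>0$, and take $I=[1,2]$. Call a positive sequence $\epsilon_n\to0$ *detectable* if a single sequence of tests has both of the following properties, for every continuous $f$ and every nondegenerate noise law with $\mathbb E|\Theta|^p<\infty$:

- $\limsup\mathbb P(\text{reject})\le\alpha$ whenever $g$ is a positive constant;
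- $\inf_{g\in\mathcal A(\epsilon_n)}\mathbb P(\text{reject})\to1$.

**Theorem 3.** *The sequence $\epsilon_n$ is detectable if and only if*

$$\liminf_{n\to\infty}\ \epsilon_n\frac{\log n}{\log\log n}>0. \tag{3}$$

*Condition (3) remains necessary if the noise is known to be standard normal and power is required only for Lipschitz $f$.*

In particular, polynomial detection rates under normal noise are incompatible with validity for all continuous means.

### 4.2 The role of the assumptions

Let $R$ be a fair random sign, independent of $(X,\Theta)$.

**Theorem 4.** *(a) Let $\Theta$ be uniform on $[-1,1]$. Suppose that a test has power tending to one whenever $f$ is Lipschitz and $g(x)=1+\mathbf 1\{x_1\in J\}$, for an interval $J\subset(0,1)$ of positive length. Then $\limsup\mathbb P(\text{reject})=1$ for $g\equiv1$ and some bounded $f$ that is continuous on $\{x_1>0\}$.*

*(b) Let $\Theta$ be standard normal. Suppose that a test has power tending to one against $Y=f(X)+\Theta+\rho x_1(X)R$, for every Lipschitz $f$ and every $\rho>0$. Then $\limsup\mathbb P(\text{reject})=1$ under $Y=f(X)+\Theta$ for some continuous $f$.*

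For $M=1$, part (a) shows that (R) cannot admit even one discontinuity of the second kind. After the substitution $x\mapsto1/x$, it also shows that continuity on an unbounded domain is insufficient. Part (b) shows that consistency cannot extend to all heteroscedastic alternatives whose noise shape depends on $X$.

**Corollary 1.** *Let $M=1$, and consider the test of [17, Theorem 2], which rejects when $nCor_{|\Delta|}>\tanh(\Phi^{-1}(1-\alpha/2)/\sqrt{n-6})$. There is a continuous $f$ for which, with homoscedastic normal noise, its rejection probability has upper limit one.*

The proofs are in Appendix D.

## 5 Conclusions

With a Hölder scale function and independent noise having a moment of positive order, validity for every continuous mean leads to the detection boundary $\log\log n/\log n$. A test based on absolute neighbour differences attains it without knowing the noise law. The boundary is a worst case over noise laws, and we do not determine the best rate for each individual law. We have not optimized the constants or run numerical experiments, and the test may be very conservative at practical sample sizes.

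## Appendix A: Preliminaries and proof of Lemma 1

We use five elementary facts.

**(F1)** If $\phi$ is the characteristic function of $V$, then $S(\phi)^2\le2\mathbb E|V|$. Indeed, Jensen's inequality gives $S(\phi)^2\le\mathbb E\|1-e^{itV}\|^2=2\mathbb E(1-e^{-|V|})$.

**(F2)** $|G(\phi)-G(\phi')|\le3.5\|\phi-\phi'\|$. This follows from $\|u(\cdot/\sqrt2)\|\le2^{1/4}\|u\|$. Taking $\phi'=1$ gives $G(\phi)^2/100\le S(\phi)^2/8$.

**(F3)** $G(\phi)=0$ only for normal laws, possibly degenerate. This is Pólya's characterization. To see it, note that $\phi(t)=\phi(t/\sqrt2)^2$ forces $\phi>0$ and makes $-t^{-2}\log\phi(t)$ invariant under $t\mapsto t/\sqrt2$. This function is then bounded near zero, so the variance is finite. Hence it has a limit at zero and is constant.

**(F4)** A characteristic function $\phi\notin\mathcal N$ has positive distance from $\mathcal N$. Suppose that $e^{-s_j^2t^2/2}\psi_j\to\phi$ in norm, with $\psi_j\in\mathcal K_{\lambda s_j}$. The $s_j$ are bounded, since otherwise $\|\phi\|=0$. Helly's theorem then gives $\phi\in\mathcal N$. Also, $\mathcal N$ is invariant under dilation, so it contains either all $\phi_b$ with $b>0$ or none.

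**(F5)** Let $U,U'$ have characteristic functions $\phi,\phi'$. For a compactly supported, complex, Lipschitz function $\chi$,

$$|\mathbb E\chi(U)-\mathbb E\chi(U')|\le\|\chi\|_{H^1}\|\phi-\phi'\|,\qquad \|\chi\|_{H^1}^2=\int(|\chi|^2+|\chi'|^2).$$

This follows from Fourier inversion, Cauchy–Schwarz and Plancherel's identity.

**Proof of Lemma 1.** Suppose that $\phi$ has no zero in the rectangle. Then $u(x,y)=\log|\phi(x+iy)|$ is harmonic there, and

$$u(x,y)\le u(0,y),\qquad 0\le u(0,y)\le L|y|.$$

For $|y_0|\le H$, the function $5LH-u$ is nonnegative and harmonic on the disc of radius $4r$ about $iy_0$. Its value at the centre is at most $5LH$. The Poisson representation therefore gives $|u_x|\le\Gamma:=10LH/r$ for $|x|\le2r$, $|y|\le H$.

Fix $a\in(0,r]$. On $[0,a]\times[-H,H]$ consider the harmonic function

$$v(x,y)=u(x,y)-u(2a-x,y)+2\Gamma r\sin\frac{\pi(a-x)}{2r}\cdot\frac{\cosh(\pi y/2r)}{\cosh(\pi H/2r)}.$$

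It vanishes on $x=a$ and is nonnegative on $x=0$. On $y=\pm H$, the difference of the first two terms is at least $-2\Gamma(a-x)$, and the last term is at least $2\Gamma(a-x)$. Thus $v\ge0$, and so $v_x(a,y)\le0$. Since $\pi\cosh(\pi/2)<8$, it follows that

$$u_x\le\gamma:=8\Gamma e^{-\pi H/(2r)}\le s^2r/3\qquad(0\le x\le r,\ |y|\le r).$$

Let $F=-\log\phi$ on $|z|<4r$. Write $F'(z)=\sum_{m\text{ odd}}b_mz^m$, where the $b_m$ are real and $b_1=s^2$. For $|\theta|\le\pi/2$,

$$w(\theta):=\operatorname{Re}F'(re^{i\theta})=\sum_m b_mr^m\cos m\theta\ge-\gamma.$$

On this interval, the functions $\cos m\theta$ with $m$ odd are orthogonal and satisfy $|\cos m\theta|\le m\cos\theta$. As $|w|\le w+2\gamma$,

$$|b_m|r^m\le\frac{2m}\pi\int_{-\pi/2}^{\pi/2}(w+2\gamma)\cos\theta\,d\theta=m\Big(s^2r+\frac{8\gamma}\pi\Big)\le2ms^2r.$$

Summing the series gives $|F(t)-s^2t^2/2|\le3s^2t^4/r^2$ for real $|t|\le r/4$. In this range, $F(t)$ and $2F(t/\sqrt2)$ are both at least $s^2t^2/4$, and differ by at most $4.5s^2t^4/r^2$. Hence

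$$|\phi(t)-\phi(t/\sqrt2)^2|\le4.5\,\frac{t^2}{r^2}\,s^2t^2e^{-s^2t^2/4}\le\frac{7t^2}{r^2}.$$

Using the bound $2$ for $|t|>r/4$, we obtain

$$G(\phi)^2\le\frac2\pi\int_0^{r/4}\frac{49t^2}{r^4}\,dt+\frac2\pi\int_{r/4}^\infty\frac4{t^2}\,dt<\frac{11}r,$$

a contradiction. ∎

## Appendix B: Proof of Theorem 1

Part (i) follows from the definitions, (F3) and the nondegeneracy of $W$. For (ii), use $\psi,\psi'$ themselves in the infimum.

For (iii), put $V=bW$, $c=a/b\le1-1/k$ and $\delta=2\tau(\phi_b)$. Take any $\psi_1,\psi_2\in\mathcal K_\delta$, and let $\xi_1,\xi_2$ have these characteristic functions and be independent of all other variables. We bound

$$d=\|\phi_b\psi_1-\phi_a\psi_2\|$$

from below. Constants $C$, and the meaning of "large $k$", depend only on $I$, $\lambda$ and the noise law.

### Case 1: $\phi_1\in\mathcal N$

Write $V=sZ+\zeta$ in law, where $Z$ is standard normal and $\zeta$ is independent and symmetric with $|\zeta|\le\lambda s$. Here $s$ is a fixed positive multiple of $b$. By (F1), $\delta\le\lambda\mathbb E|V|/2\le\lambda s$. Put

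$$v=(1-c^2)s^2\ge s^2/k,\qquad U_1=\sqrt vZ+\zeta+\xi_1,\qquad U_2=c\zeta+\xi_2,$$

and $h(t)=\mathbb E\cos(tU_1)-\mathbb E\cos(tU_2)$. Then $\phi_b\psi_1-\phi_a\psi_2=e^{-c^2s^2t^2/2}h$, so $\|h\|_{L^2[-1,1]}\le Cd$.

Let $\Delta=2\lambda s$ and $j=\lceil22\lambda k\rceil$. We have $|U_2|\le\Delta$, whereas Jensen's inequality gives

$$\mathbb EU_1^{2j}\ge v^j(2j-1)!!\ge(vj/e)^j\ge(2\Delta^2)^j.$$

The Taylor coefficient of $t^{2j}$ in $h$ therefore has modulus at least $\Delta^{2j}/(2j)!$.

Let $P$ be the Taylor polynomial of $h$ of degree $6j-1$. On $[-1,1]$,

$$|h-P|\le\frac{\mathbb EU_1^{6j}+\mathbb EU_2^{6j}}{(6j)!}\le\frac{C^j}{(3j)!}.$$

The coefficients of the $i$th Legendre polynomial are at most $4^i$ in modulus. Expanding $P$ in these polynomials shows that each coefficient of $P$ is at most $C^j\|P\|_{L^2[-1,1]}$ in modulus. Consequently

$$\frac1{(2j)!}\le C^j\Big(d+\frac1{(3j)!}\Big).$$

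Since $(3j)!/(2j)!\ge j^j$, the last term can be absorbed for large $k$. Thus $\log d\ge-(44\lambda+o(1))k\log k$, which gives (2).

### Case 2: $\phi_1\notin\mathcal N$

Put $r=12/G(\phi_b)^2$. The function $b\mapsto G(\phi_b)$ is continuous and positive, so $r$ and $\delta$ stay in compact subsets of $(0,\infty)$. Moreover,

$$4r\delta\le\lambda\le1. \tag{4}$$

Now let $U_1=V+\xi_1$ and $U_2=cV+\xi_2$. Their characteristic functions are at distance $d$.

*Step 1: a band of small probability.* Define

$$\chi_0(x)=\min\{7,(3k+7-|x|/\delta)_+\},\qquad \mathcal B=\{|V|>(3k+2)\delta,\ c|V|\le(3k+5)\delta\}.$$

If $|V|\le3k\delta$, then $|U_2|\le3k\delta$, so $\chi_0(U_2)=7$. If $|V|>3k\delta$, then

$$|U_1|-|U_2|\ge(1-c)|V|-2\delta\ge\delta.$$

In both cases $\chi_0(U_2)\ge\chi_0(U_1)$. On $\mathcal B$ we also have $|U_1|>(3k+1)\delta$ and $|U_2|\le(3k+6)\delta$, so $\chi_0(U_2)-\chi_0(U_1)\ge1$. By (F5),

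$$\mathbb P(\mathcal B)\le C\sqrt k\,d. \tag{5}$$

*Step 2: an approximate equation in the complex plane.* Put

$$L=(3k+2)\delta,\qquad \varphi(z)=\mathbb E[\cos(zV)\mid|V|\le L],\qquad \Lambda=r(\log k+8).$$

For large $k$, $\mathbb P(|V|\le L)\ge1/2$. Let $\chi$ equal one for $|x|\le(3k+3)\delta$, vanish for $|x|\ge(3k+4)\delta$, and be linear in between. On $\{|V|\le L\}$, both $\chi(U_1)$ and $\chi(U_2)$ equal one. On $\{|V|>L\}\setminus\mathcal B$, both vanish.

Apply (F5) to $x\mapsto\chi(x)\cos(zx)$, and bound the contribution of $\mathcal B$ by (5). Since $\xi_1$ and $\xi_2$ are symmetric, this gives

$$|\varphi(z)\psi_1(z)-\varphi(cz)\psi_2(z)|\le E:=Ck\,d\,e^{(3k+4)\delta\Lambda}\qquad(|z|\le\Lambda). \tag{6}$$

*Step 3: a zero of $\varphi$.* We have $\sup_{t\in\mathbb R}|\varphi(t)-\phi_b(t)|\le2\mathbb P(|V|>L)$, which tends to zero uniformly in $b\in I$. By (F2), $G(\varphi)^2>11/r$ for large $k$. The variance of $V$ given $|V|\le L$ is bounded away from zero. With $H=r\log k$,

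$$LHe^{-\pi H/(2r)}=O(k^{1-\pi/2}\log k)\to0.$$

Lemma 1 therefore gives a zero $z_0$ of $\varphi$ with $|\operatorname{Re}z_0|<4r$ and $|z_0|\le\Lambda$.

*Step 4: moving the zero towards the origin.* Define $z_{j+1}=cz_j$. Then $\sum_j|z_j|\le k\Lambda$, and $|\psi_1(z_j)|\le e^{\delta|z_j|}$. Write $z_j=x+iy$. By (4), $\delta|x|\le1$, so

$$|\psi_2(z_j)|\ge\mathbb E[\cos(x\xi_2)\cosh(y\xi_2)]\ge\cos(\delta x)\ge e^{-\delta|z_j|}.$$

Inequality (6) now yields

$$|\varphi(z_{j+1})|\le e^{2\delta|z_j|}\big(|\varphi(z_j)|+E\big).$$

Starting from $\varphi(z_0)=0$, we obtain $|\varphi(z_J)|\le JEe^{2k\delta\Lambda}$ for $J=\lceil k^2\rceil$.

For large $k$, however, $L|z_J|\le L\Lambda e^{-k}\le1$, and hence $\operatorname{Re}\varphi(z_J)\ge\cos1>1/2$. Therefore

$$1\le Ck^3d\,e^{(5k+4)\delta\Lambda}.$$

By (4), $\delta\Lambda\le\lambda(\log k+8)/4$. Thus $d\ge k^{-2\lambda k}$ for large $k$, which implies (2). ∎

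## Appendix C: Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Given the covariates, $\hat\phi_A$ is an average of $m_A$ independent Hilbert-space elements of norm at most one. So the conditional mean of $\|\hat\phi_A-\bar\phi_A\|$ is at most $m_A^{-1/2}\le n^{-1/4}$. Changing one summand changes this norm by at most $2/m_A$. By McDiarmid's inequality, it exceeds its conditional mean by $n^{-1/4}\sqrt{5\log n}$ with probability at most $n^{-5/2}$. At most $\sqrt n$ cells are retained. ∎

We record three observations.

**(O1)** $D_\delta$ is nonincreasing in $\delta$ and 1-Lipschitz in each argument. For $\psi,\psi'\in\mathcal K_\omega$, we have $D_\delta(\phi\psi,\phi'\psi')\ge D_{\delta+\omega}(\phi,\phi')$.

**(O2)** Under (R), for each $\omega>0$ and all large $n$, almost surely at most $n^{1/4}/2$ pairs have $|f(X_i)-f(X_j)|>\omega$.

For uniformly continuous $f$ there are eventually no such pairs. In the other case, approximate $f$ uniformly within $\omega/2$ by a step function. Each exceptional pair spans a nondegenerate closed interval containing one of its finitely many breakpoints. These intervals have disjoint interiors, so each breakpoint accounts for at most two pairs.

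Let $\psi_A\in\mathcal K_\omega$ be the average over $A$ of $\cos(t(f(X_i)-f(X_j)))$, with exceptional increments replaced by zero. The replacement changes the average by at most $n^{-1/4}$. By (F1), $\|1-\psi_A\|\le\sqrt{2\omega}$.

**(O3)** Let $I\subset(0,\infty)$ be compact. Then $\tau_*=\min_{b\in I}\tau(\phi_b)>0$, and there is $\rho>0$ such that, for large $n$,

$$b\in I,\quad\|\hat\phi_B-\phi_b\|\le\rho\quad\Longrightarrow\quad\hat\delta\le\tfrac32\tau(\phi_b).$$

If $\phi_1\in\mathcal N$, use $\hat\tau_B\le\lambda S(\hat\phi_B)^2/8$, which holds by (F2). Otherwise, by (F4), the distance from $\phi_b$ to $\mathcal N$ is bounded below on $I$. Then $\hat\tau_B=\lambda G(\hat\phi_B)^2/100$ for small $\rho$ and large $n$. In both cases the claim follows from the Lipschitz continuity of $S$ and $G$, and from $\delta_n^0\to0$.

**Proof of Theorem 2(i).** Fix $\omega>0$. For large $n$, on the event of Lemma 2, (O2) gives

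$$\|\hat\phi_A-\phi_\sigma\psi_A\|\le\eta_n$$

for all retained cells. By Theorem 1(ii) and (O1), $T_n\le2\eta_n$ whenever $\hat\delta\ge\omega$. If $f$ varies by at most $\delta_n^0$ on each cell, this argument applies at once with $\omega=\delta_n^0$.

In general, $\|\hat\phi_A-\phi_\sigma\|\le\eta_n+\sqrt{2\omega}$. There are two cases.

- Suppose that $\sigma W$ is normal with variance $s^2$, and take $\omega\le\lambda s$. Then $\phi_\sigma\psi_A\in\mathcal N$. For small $\omega$ and large $n$, it follows that $\hat\tau_A=\lambda S(\hat\phi_A)^2/8\ge\lambda S(\phi_\sigma)^2/16$.
- Suppose that $\sigma W$ is not normal. For small $\omega$ and large $n$, (F2) and (F3) give $\hat\tau_A\ge\lambda G(\hat\phi_A)^2/100\ge\lambda G(\phi_\sigma)^2/200>0$.

Neither lower bound depends on $\omega$ or $A$. Choosing $\omega$ below the relevant bound gives $\hat\delta\ge\omega$. ∎

**Proof of Theorem 2(ii).** Let $C_\ell(x)$ be the dyadic cube of side $2^{-\ell}$ that contains $x$. Almost every $x$, under the law of $X$, has two properties.

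First, $\mathbb P(X\in C_\ell(x))\ge2^{-(M+1)\ell}$ for all large $\ell$. Within each unit cube, the cubes that violate this have total probability at most $2^{-\ell}$, so Borel–Cantelli applies.

Second, the conditional mean of

$$w_x(X)=\min\{1,|f(X)-f(x)|+|g(X)-g(x)|\}$$

given $X\in C_\ell(x)$ tends to zero. This follows from martingale convergence, applied to the events $\{(f(X),g(X))\in U\}$ for $U$ in a countable base of $\mathbb R^2$.

Fix such an $x$, and let $A_n$ be its cell. Eventually $\mathbb P(X\in A_n)\ge n^{-1/4}$. By Hoeffding's inequality and Borel–Cantelli, almost surely the sample means of $\mathbf 1_{A_n}$ and $w_x\mathbf 1_{A_n}$ are eventually within $n^{-1/3}$ of their expectations. Thus $A_n$ is eventually retained, and the average of $w_x$ over its observations tends to zero.

The map

$$(\xi,g_1,g_2)\mapsto\mathbb E\cos\big(t(\xi+g_1\Theta-g_2\Theta')\big)$$

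is bounded and continuous in $\|\cdot\|$. Hence $\bar\phi_{A_n}\to\phi_{g(x)}$. By Lemma 2 and Borel–Cantelli, also $\hat\phi_{A_n}\to\phi_{g(x)}$ almost surely.

Under $H_1$ there are two such points with $g$-values $a<b$. Apply (O1), (O3) and Theorem 1(iii) with $I=\{b\}$. They give $\liminf T_n\ge D_{2\tau(\phi_b)}(\phi_a,\phi_b)>0$, whereas $\eta_n\to0$. ∎

**Proof of Theorem 2(iii).** All bounds in this proof are uniform in $g\in\mathcal A(\epsilon_n^*)$. Put

$$a=\min g,\qquad b=\max g,\qquad q=\min(p,1/4),\qquad\kappa=\frac{\beta q}{4M+4}.$$

Choose cells $A,B\subset[0,1)^M$ whose closures contain a minimizer and a maximizer of $g$, respectively. Each has probability at least a constant times $n^{-1/4}$. By Hoeffding's inequality, both are retained with probability tending to one. Work on this event and on that of Lemma 2.

On $B$ we have $|g-b|\le d_n:=L_0(\sqrt Mh_n)^\beta$. Replacing $g$ by $b$ there changes $\bar\phi_B(t)$ by at most

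$$\mathbb E\min\{2,|t|d_n(|\Theta|+|\Theta'|)\}\le C|t|^qn^{-\kappa}.$$

The function $|t|^q$ has finite norm, because $2q<1$. The same argument applies to $A$.

Take $\rho$ and $\tau_*$ from (O3), and fix $\omega>0$ with $\omega\le\tau_*/2$ and $\sqrt{2\omega}\le\rho/2$. Since $\kappa<1/4$, (O2) gives

$$\|\hat\phi_A-\phi_a\psi_A\|+\|\hat\phi_B-\phi_b\psi_B\|\le Cn^{-\kappa}.$$

For large $n$, (O3) then yields $\hat\delta+\omega\le2\tau(\phi_b)$. By (O1),

$$T_n\ge D_{2\tau(\phi_b)}(\phi_a,\phi_b)-Cn^{-\kappa}.$$

Apply (2) with $k=1/\epsilon_n^*$. Eventually $k\le\log n$, so

$$50\lambda k\log k\le\frac{50}K\log n=\frac\kappa2\log n.$$

Therefore $T_n\ge n^{-\kappa/2}-Cn^{-\kappa}>2\eta_n$ for large $n$. ∎

## Appendix D: Proofs of Theorems 3 and 4 and Corollary 1

All functions constructed here depend only on the first coordinate, which we write as $x$. For a given sequence of tests, let $P_n(f)$ be the rejection probability under $Y=f(X)+\Theta$. For a bounded variable $Z$ independent of $(X,\Theta)$, let $Q_n(f,u,Z)$ be the rejection probability under $Y=f(X)+u(X)Z+\Theta$.

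**Lemma 3.** *Let $u$ be Lipschitz on an interval $J\subset[0,1]$ and zero elsewhere. For every $f$, $n$ and $\rho>0$ there is a Lipschitz $f^*$, vanishing outside $J$, such that*

$$\|f^*\|_\infty\le\|u\|_\infty\|Z\|_\infty,\qquad P_n(f+f^*)\ge Q_n(f,u,Z)-\rho.$$

*Proof.* Split $J$ into $N$ equal intervals. On the $i$th, take a trapezoid $B_i$ that vanishes at both ends and equals one except on a fraction $1/N$ of the interval. Put $f^*=u\sum_iZ_iB_i$, where the $Z_i$ are independent copies of $Z$.

Except with probability at most $(n^2+n)/N$, the covariates in $J$ fall in distinct intervals and at points where the trapezoids equal one. Given such covariates, and averaging over the $Z_i$, the responses have the law that defines $Q_n$. For large $N$, the mean of $P_n(f+f^*)$ is thus at least $Q_n-\rho$. Some realization of $f^*$ attains this bound. ∎

**Proof of Theorem 3.** If (3) holds, choose $\lambda$ so small that $\epsilon_n^*\le\epsilon_n$ eventually, and apply Theorem 2.

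Suppose that (3) fails. Restrict attention to a subsequence on which $\epsilon_n\log n/\log\log n\to0$. Let $\Theta$ be standard normal, and put

$$v_n=3\epsilon_n,\qquad g_n(x)=\sqrt{1+v_nx^2}.$$

Then $g_n\in\mathcal A(\epsilon_n)$ for large $n$. Assume that the power at $(f,g_n)$ tends to one for each Lipschitz $f$.

Let $Z_k$ have the $k$-point Gauss–Hermite quadrature law. It is symmetric, satisfies $|Z_k|\le2\sqrt k$, and has the standard normal moments up to order $2k-1$. The Gauss quadrature error formula also gives $\mathbb EZ_k^{2i}\le(2i-1)!!$ for every $i$.

Let $U$ be independent of $\Theta$, and either bounded or normal with variance below one. The density of $\Theta+U$ relative to that of $\Theta$ has the Hermite expansion $\sum_m\mathbb E[U^m]\,\mathrm{He}_m/m!$. For $v\le1/2$, Cauchy–Schwarz therefore bounds the total variation distance between $\Theta+\sqrt vZ_k$ and $N(0,1+v)$ by

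$$\Big(\sum_{i\ge k}v^{2i}\frac{((2i-1)!!)^2}{(2i)!}\Big)^{1/2}\le2v^k.$$

Take $k_n=\lceil3\log n/\log\log n\rceil$ and $u_n(x)=\sqrt{v_n}\,x$. Eventually $v_n\le(\log n)^{-1/2}$, so $2nv_n^{k_n}\le2n^{-1/2}$. Thus, for each Lipschitz $f$,

$$Q_n(f,u_n,Z_{k_n})\to1,\qquad \|u_n\|_\infty\|Z_{k_n}\|_\infty\le2\sqrt{v_nk_n}\to0.$$

Start with $F_0=0$ and $n_0=1$. Given a Lipschitz $F_{j-1}$, choose $n_j>n_{j-1}$ sufficiently large and apply Lemma 3. This gives a Lipschitz $F_j=F_{j-1}+f_j$ with

$$\|f_j\|_\infty\le2^{-j}/n_{j-1},\qquad P_{n_j}(F_j)\ge1-1/j. \tag{7}$$

The sum $f=\sum_jf_j$ is continuous, and $\|f-F_j\|_\infty\le2^{-j}/n_j$. Under normal noise, the laws of samples of size $n_j$ with means $f$ and $F_j$ differ in total variation by at most $n_j\|f-F_j\|_\infty\le2^{-j}$. Hence $P_{n_j}(f)\to1$, and the level requirement fails. ∎

**Proof of Theorem 4.** For (b), repeat the last construction with $Z=R$. At stage $j$ use $u(x)=2^{-j}x/n_{j-1}$. The power assumption and Lemma 3 again give (7), and the conclusion follows as before.

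For (a), note that $\Theta+R$ has the law of $2\Theta$. So $Q_n(f,\mathbf 1_J,R)$ is the power against $g=1+\mathbf 1_J$. Start with $F_0=0$ and $t_0=n_0=1$. At stage $j$, set

$$t_j=\min\{t_{j-1}/4,\ 2^{-j}/n_{j-1}\},\qquad J=[t_j/2,t_j].$$

The power assumption and Lemma 3 give $n_j>n_{j-1}$ and a Lipschitz $f_j$, vanishing outside $J$ and bounded by one, such that $F_j=F_{j-1}+f_j$ satisfies $P_{n_j}(F_j)\ge1-1/j$.

These intervals are disjoint and accumulate only at zero. So $f=\sum_jf_j$ is bounded and continuous on $(0,1]$. It agrees with $F_j$ outside $[0,t_{j+1}]$, and a sample of size $n_j$ meets this interval with probability at most $2^{-j-1}$. Thus $P_{n_j}(f)\to1$. ∎

**Proof of Corollary 1.** Consider an alternative from Theorem 4(b). Sort the observations by $X$, and let $A_i=|Y_{[i+1]}-Y_{[i]}|$. The coefficient $nCor_{|\Delta|}$ is the sample correlation of $(A_i,A_{i+2})$.

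Given the covariates, the $A_i$ are 1-dependent and have uniformly bounded fourth moments. The largest spacing of the covariates tends to zero in probability. Hence, uniformly in $i$, the first two conditional moments of $A_i$ are

$$m(X_{(i)})+o_P(1)\qquad\text{and}\qquad2+2\rho^2X_{(i)}^2+o_P(1),$$

where $m(x)=\mathbb E|\Theta-\Theta'+\rho x(R-R')|$ and $R'$ is an independent copy of $R$. The function $m$ is continuous and strictly increasing on $[0,1]$. By Chebyshev's inequality and the law of large numbers, the coefficient converges in probability to

$$\frac{\operatorname{Var}m(X)}{2+2\rho^2/3-(\mathbb Em(X))^2}>0.$$

The threshold tends to zero, so the power tends to one. Theorem 4(b) now applies. ∎
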